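# Approximation Schemes for Backhaul Utility Maximization over All Pinwheel Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control and link scheduling on a wireless backhaul tree in which every admitted flow needs a guaranteed rate and a hard deadline. Jones and Modiano expressed sufficient conditions for such guarantees as an integer program over pinwheel schedules. For identical flows, they solved it over the schedules found by their Inductive Scheduling algorithm. We show that this restriction can cost a factor $n^{\Omega(1)}$ on trees with $n$ nodes. We then approximate the program over all pinwheel schedules, with flow-specific rates, deadlines and utilities, and without violating any constraint. On trees of any depth, a $1-\varepsilon$ fraction of the optimum is found in time $(\tau+1)^{O(\varepsilon^{-2}\log^2 n)}$ times a polynomial, where $\tau$ is the largest deadline. For fixed depth and fixed $\varepsilon$, it is found in polynomial time, with a degree that depends on neither.

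## I. Introduction

Applications that close a control loop over a wireless network need every packet to arrive on time. Their traffic often reaches an edge server through several layers of access points (APs), joined by wireless links into a tree. Links entering the same node share a channel, so serving one of them more often lengthens the wait at the others. An operator who sells service level agreements (SLAs) on such a tree must decide jointly which flows to admit and how to schedule the links.

Utility maximization in networks goes back to Kelly, Maulloo and Tan [1], and Hou and Kumar [2] studied it with deadlines on a single hop. Jones and Modiano [3], [4] obtained hard multi-hop guarantees by bounding the time between activations of each link. In [5] they used these bounds to formulate backhaul utility maximization as an integer program, (P1). Their main result [5, Theorem 3] is that a distributed algorithm, DSUM, solves (P1) over the schedules found by their Inductive Scheduling (IS) algorithm. DSUM assumes identical SLAs and solves mixed-integer programs at each node. It comes with no polynomial time bound and no approximation ratio against the unrestricted optimum of (P1).

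The subproblem at each node is pinwheel scheduling [6], for which IS extends an algorithm of Chan and Chin [7]. Every instance of density at most $5/6$ is schedulable [8], and the threshold tends to one as the smallest period grows [9], [10]. The decision problem is NP-hard [11], even with unary periods [12], and is PSPACE-complete with binary periods [13].

Two approximation schemes are close to our work. Kleinberg and Immorlica [14] treat recharging bandits, where the spacing of a task affects its reward but is not a constraint. Kleinberg and Mishra [11] either reject a pinwheel instance or schedule it with all periods stretched by $1+\varepsilon$. Neither result applies to (P1). A stretched period can violate a deadline or a capacity, and losses at individual nodes accumulate along a route.

In this work we approximate the unrestricted optimum of (P1), and of its extension to flow-specific SLAs, while meeting every constraint exactly. For a tree with $n$ nodes, depth $D$ and largest deadline $\tau$, Theorem 3 gives the following deterministic guarantees.

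- At any depth, the ratio $1-\varepsilon$ is achieved in time $(\tau+1)^{O(\varepsilon^{-2}\log^2 n)}$ times a polynomial. This is quasi-polynomial when $\tau$ is polynomially bounded.
- For fixed $D$ and $\varepsilon$, the ratio $1-\varepsilon$ is achieved in polynomial time, even with all numbers in binary.
- At any depth and for every fixed $\eta>0$, the ratio $n^{-\eta}$ is achieved in polynomial time. In contrast, the ratio of DSUM can be as low as $n^{-c}$ for an absolute constant $c>0$ (Theorem 1).

The main step shows that any schedulable instance, after some tasks are dropped, has a schedule that can be checked with $O(A^2)$ clocks, for any integer $A\ge\log n$. The fraction of weight dropped is at most $4/A$ times the entropy of the task weights. These entropies telescope over the tree, which removes the dependence on depth.

Several ingredients are borrowed. The recursion over deadline budgets follows DSUM, and state graphs for pinwheel scheduling come from [6]. For the polynomial-time results, we separate short, medium and long periods and fill the idle slots of a cycle, as in [11], [14]. Other standard tools are credited where they are used.

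Section II states the model, and Section III bounds the utility of IS schedules. Section IV develops the scheduling results for a single node. Section V applies them to the tree and proves the main theorem.

## II. System Model

We use the model of [5], with flow-specific parameters. The network is a tree with $n\ge2$ nodes and depth $D$, rooted at the server. Its leaves are the flows, which need not all lie at the same level. Node $v$ has children $\mathcal C_v$, and $e(u)$ is the link from $u$ to its parent. Link $e$ has capacity $c_e$. Time is slotted, and at most one child of each node transmits per slot.

Flow $i$ has a route $\mathcal T^{(i)}$ to the root, a rate $\lambda_i>0$, an integer deadline $\tau_i\ge1$ and a utility $r_i>0$. All data are rational. We write $\tau=\max_i\tau_i$, and $|I|$ for the binary length of the input. Logarithms are to base two.

A vector $\boldsymbol k=(k_1,\dots,k_M)$ of positive integer *periods* is *schedulable* if some cyclic schedule, with at most one task per slot, serves each task $j$ in every window of $k_j$ consecutive slots. Such a schedule gives task $j$ at least a $1/k_j$ fraction of the slots. Hence the *density* $\sum_j1/k_j$ is at most one. Deleting tasks preserves schedulability.

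### A. Preliminary Results

Each flow has a private queue and a reserved slice of capacity on each link of its route. The following result therefore applies to each flow separately.

**Lemma 1** ([3]; see [5, Lemma 1]). *Suppose each link $e\in\mathcal T^{(i)}$ has maximum inter-scheduling time $k_e$ and gives flow $i$ a slice of width $\lambda_ik_e$. Then every packet of flow $i$ is delivered within $\sum_{e\in\mathcal T^{(i)}}k_e$ slots.*

This leads to the following program. We choose a set $S$ of admitted flows and an integer $k_e\ge1$ for every link *used* by $S$:

$$
\begin{aligned}
(P):\quad \max\ &\sum_{i\in S}r_i\\
\text{s.t. }\ &\sum_{e\in\mathcal T^{(i)}}k_e\le\tau_i &&\text{for all } i\in S,\\
&k_e\sum_{i\in S:\,e\in\mathcal T^{(i)}}\lambda_i\le c_e &&\text{for all used } e,\\
&(k_{e(u)}:u\in\mathcal C_v,\ e(u)\text{ used})\ \text{ schedulable} &&\text{for all } v.
\end{aligned}
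$$

Its value is denoted $\mathrm{OPT}$. Here $k_e$ is an upper bound on the inter-scheduling time, which is harmless because the first two constraints are monotone in $k_e$. With identical SLAs, unit utilities and all flows at level $D$, the program is (P1) of [5].

As in [5], the constraints are sufficient conditions for meeting the SLAs. All our ratios are relative to $\mathrm{OPT}$. We make no claim about policies that meet deadlines by other means, such as aligning the phases of consecutive links.

## III. Utility Loss under Inductive Scheduling

We first show that optimizing over IS schedules gives no constant-factor guarantee. IS begins by calling the algorithm $S_{xy}$ of [7]. That call succeeds only if there is a schedulable $\boldsymbol k'\le\boldsymbol k$ whose entries all have the form $2^\alpha x$ or $2^\alpha y$, for two integers $x,y$.

If the call fails, IS removes the smallest period $k_1$, replaces every other $k_j$ by $k_j-\lceil k_j/k_1\rceil$, and repeats. A schedule for any vector in this sequence yields schedules for all earlier ones [5, Lemma 4].

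**Lemma 2.** *The vector $\boldsymbol a=(4,4,6,6,18,18,18)$ is schedulable, but not by IS.*

*Proof.* Alternate the first two tasks in the odd slots. The even slots form three residue classes modulo 6. Give two of these to the tasks of period 6, and split the third into three classes modulo 18. This schedules $\boldsymbol a$.

The density of $\boldsymbol a$ is one, so the only schedulable $\boldsymbol k'\le\boldsymbol a$ is $\boldsymbol a$ itself. Its entries have three different odd parts, so $S_{xy}$ fails. The next vector is $(3,4,4,13,13,13)$, whose density exceeds one. Thus no later iteration succeeds. ∎

Missing this one vector is enough for the loss to grow with the depth.

**Theorem 1.** *There are a constant $c>0$ and instances of (P1) with arbitrarily large $n$ on which every solution using only IS schedules has utility at most $n^{-c}\,\mathrm{OPT}$. In particular, this holds for the output of DSUM.*

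*Proof.* A *block* is a tree of depth two whose root has seven children. Child $j$ has $N_j=(36/a_j)^2$ children of its own, called *exits*. Thus $(N_j)=(81,81,36,36,4,4,4)$, and a block has 246 exits.

Stack $H$ layers of blocks, with a new block rooted at each exit of the preceding layer. The tree has $246^H$ flows and $n\le2\cdot246^H$ nodes. Put

$$T_0=\sum_jN_j(a_j+N_j),\qquad \mu=T_0/246,\qquad \tau=\lceil\mu H+64\sqrt H\rceil .$$

Take unit rates and capacities $\tau\cdot246^H$, so that the capacity constraints follow from the deadline constraints.

For a lower bound on $\mathrm{OPT}$, use $\boldsymbol a$ at the root of every block and round-robin at its children. The sum of periods on a uniformly random route is a sum of $H$ independent variables with mean $\mu$ and values in $\{22,42,85\}$. Each has variance below $32^2$. By Chebyshev's inequality at least three quarters of the flows can be admitted, so $\mathrm{OPT}\ge\frac34\,246^H$.

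Now fix a solution that uses IS schedules, and fix a block. For each used exit $w$, let $y_w$ be the sum of the two periods above $w$ in the block. Put $T=T_0+1$ and $\theta=1/(246T^2)$. We claim that

$$\sum_{w\text{ used}}e^{-\theta y_w}\le246-\theta T_0-\theta/2. \tag{1}$$

If some exit is unused, the left side is at most 245, and (1) holds. Otherwise let $\boldsymbol k$ be the vector at the root of the block. Its density is at most one, so the Cauchy–Schwarz inequality gives

$$\sum_jN_jk_j\ge\Big(\sum_j\sqrt{N_j}\Big)^2=1296=\sum_jN_ja_j,$$

with equality only if $\boldsymbol k=\boldsymbol a$. Lemma 2 excludes equality. By Cauchy–Schwarz again, the periods of the exits below child $j$ sum to at least $N_j^2$. Integrality now gives $\sum_wy_w\ge T$, and hence $\sum_w\min(y_w,T)\ge T$.

Apply $e^{-x}\le1-x+x^2/2$ at $x=\theta\min(y_w,T)$. The left side of (1) is then at most $246-\theta T+123\theta^2T^2$, which equals the right side. This proves the claim.

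Since $1-\theta\mu\le e^{-\theta\mu}\le1$, the right side of (1) is at most $\varphi=246e^{-\theta\mu}(1-\theta/492)$. Let $d_i$ be the sum of periods on the route of an admitted flow $i$. Induction on the layers gives $\sum_{i\in S}e^{-\theta d_i}\le\varphi^H$. As $d_i\le\tau$,

$$|S|\le e^{\theta\tau}\varphi^H\le246^H\exp\big(\theta(64\sqrt H+1)-\theta H/492\big).$$

Therefore $|S|/\mathrm{OPT}\le e^{-\Omega(H)}=n^{-\Omega(1)}$. ∎

The constant $c$ obtained here is very small. The theorem concerns worst-case guarantees and does not conflict with the experiments in [5].

## IV. Bundled Scheduling

We now consider a single node. Our aim is a short list of schedule types such that, for every schedulable vector and every choice of task weights, one type serves most of the weight. No task that is served may have its period increased.

A *bundle* is a triple $(q,g,b)$ of positive integers with $bg\le q$. It has *period* $q$ and $m=(b-1)g+1$ *seats*. A periodic set of slots $X\subseteq\mathbb Z$ *serves* the bundle if one can mark every $g$-th element of $X$ so that every window of $q$ slots contains at least $b$ marks. Recording only every $g$-th event is a device from approximate counting over sliding windows [15].

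**Lemma 3.** *(i) If $X$ serves $(q,g,b)$, then dealing its slots in rotation to at most $m$ tasks serves each of them with period $q$.*

*(ii) If a cyclic schedule serves $bg$ tasks with periods at most $q$, then $bg\le q$ and the union of their slots serves $(q,g,b)$.*

*Proof.* (i) List $X$ in increasing order as $(t_\ell)_{\ell\in\mathbb Z}$. Given $\ell$, let $t_j$ be the last mark with $j\le\ell$, so that $\ell\le j+g-1$. The window $(t_j,t_j+q]$ contains $b$ marks, so $t_{j+bg}\le t_j+q$. Since $\ell+m\le j+bg$, we get $t_{\ell+m}-t_\ell\le q$.

(ii) Every window of $q$ slots contains $bg$ consecutive elements of the union. Any $bg$ consecutive elements include $b$ marks. ∎

A *template* $B$ is a possibly empty list of bundles $(q_j,g_j,b_j)$. Its *order* is $\sum_jb_j$. It is *feasible* if some cyclic schedule gives each slot to at most one bundle and serves all the bundles. Slots given to no bundle are *idle*.

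There are at most $(2L^2)^\omega$ templates with periods at most $L$ and order at most $\omega$. Indeed, there are $2^\omega$ choices of the sequence $(b_j)$, and at most $L^2$ choices of each pair $(q_j,g_j)$. The order is the number of clocks needed to check a template, however many seats it has.

**Lemma 4.** *Let $L\ge2$ and $\omega\ge1$, and let $B$ have periods at most $L$ and order at most $\omega$. Feasibility of $B$ can be decided in time $L^{O(\omega)}$. If $B$ is feasible, one can find in the same time a cyclic schedule for $B$, of length at most $L^{2\omega}$, whose fraction $h(B)$ of idle slots is the largest among all cyclic schedules for $B$.*

*Proof.* The state of bundle $j$ after a slot consists of a counter modulo $g_j$ and a queue of $b_j$ ages in $\{0,\dots,q_j-1\}$. The ages record its latest marks. Form a graph on the joint states, of which there are at most $\prod_jg_jq_j^{b_j}\le L^{2\omega}$.

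An edge is labeled by a bundle or by "idle", and first adds one to every age. If its label is $j$, it also advances counter $j$. When that counter becomes zero, the oldest age of bundle $j$ is removed and the age zero is inserted. The edge is present exactly when all resulting ages lie in their permitted ranges.

In a cyclic schedule for $B$, the marks are periodic, and the $b_j$ latest marks of bundle $j$ always have ages below $q_j$. The schedule therefore gives a closed walk with the same idle fraction.

Conversely, repeat any cycle of the graph forever in both directions, and mark a slot whenever an age is inserted. The counter makes these marks every $g_j$-th slot of bundle $j$. Ages increase until they are removed, so every stored age comes from its own mark within the last $q_j$ slots. Hence the cycle serves $B$.

A closed walk decomposes into simple cycles, so the largest idle fraction is attained on a simple cycle. Karp's cycle-mean algorithm [16] finds such a cycle, or shows that none exists, in time polynomial in the size of the graph. ∎

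### A. Compressing a Schedule

The next lemma is the central step. It combines bundles with the linear grouping used in bin packing [17]. Each group of tasks inherits the slots of a group with shorter periods.

Number the tasks so that their weights satisfy $p_1\ge\dots\ge p_M>0$. For $0\le z\le\lfloor\log M\rfloor$, *class* $z$ consists of the tasks $j$ with $2^z\le j<2^{z+1}$. Let $P_z$ be its total weight.

**Lemma 5.** *Let $\pi$ be a cyclic schedule for $(k_1,\dots,k_M)$, and choose a power of two $s_z\ge1$ for each class. There is a template of order at most $\sum_z\min(2^z,s_z^2)$, with periods among the $k_j$, that is served using only the slots $\pi$ gives to these tasks. Tasks can be given distinct seats, with each seated task $j$ in a bundle of period at most $k_j$, so that the unseated weight is at most*

$$\sum_{z:\,2^z>s_z^2}\frac{4P_{z-1}}{s_z}. \tag{2}$$

*Proof.* Treat each class separately, and write $s=s_z$. If $2^z\le s^2$, give each task $j$ of the class its own bundle $(k_j,1,1)$. This adds at most $2^z$ to the order and seats the whole class.

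Otherwise $z\ge1$, and $g=2^z/s^2$ is an integer. Sort the class by increasing period and cut it into consecutive groups of $sg$ tasks, the last possibly smaller. There are at most $s$ groups.

For each group except the last, create the bundle $(q,g,s)$, where $q$ is the largest period in that group. By Lemma 3(ii), the group's slots in $\pi$ serve this bundle. These bundles add at most $s^2$ to the order.

Fill the $(s-1)g+1$ seats of each bundle, as far as possible, with tasks of the *next* group. Their periods are at least $q$. This leaves unseated the first group and at most $g$ tasks from each other group, so at most $2sg=2^{z+1}/s$ tasks in all.

Class $z-1$ has exactly $2^{z-1}$ tasks, each at least as heavy as every task of class $z$. Each unseated task therefore weighs at most $P_{z-1}/2^{z-1}$, which gives (2). ∎

### B. Filling Idle Slots

The running time in Lemma 4 depends on the largest period. To obtain polynomial time, we will keep very long periods out of the template and place those tasks in its idle slots. The rounding below follows [9].

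**Lemma 6.** *Let $s\ge3$ be an integer, and consider a cyclic schedule of length $Q$ with idle fraction $h>0$. Any set of tasks with periods in $[s^3Q,Z]$ and density $\rho\le(1-2/s)h$ can be served in the idle slots. The placement repeats after at most $(2s)!\,Z$ slots.*

*Proof.* Put $F=s^2Q$. The idle slots form $Fh\ge s^2$ residue classes modulo $F$, which we call *lanes*.

For a task of period $k$, let $j\ge0$ be the largest integer with $s2^jF\le k$, and let $a=\lfloor k/(2^jF)\rfloor$. Then $s\le a<2s$, and $k'=a2^jF$ satisfies $k'\le k\le(1+1/s)k'$. It suffices to give the task every $(a2^j)$-th slot of one lane.

For each $a$, let $y_a$ be the sum of $1/(a2^j)$ over the tasks with this value of $a$. Reserve $\lceil y_a\rceil$ lanes for them. There are enough lanes, since

$$\sum_a\lceil y_a\rceil\le(1+1/s)F\rho+s\le(1-1/s)Fh+Fh/s=Fh.$$

For fixed $a$, place the tasks in increasing order of $j$. Give each an unused residue class modulo $a2^j$ within one of the reserved lanes. Every earlier modulus divides the current one, so the unused slots are a union of such classes. This union is nonempty because the load already placed is less than $y_a$.

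Finally, every $k'$ divides $(2s)!\,2^{j_{\max}}F$, which is at most $(2s)!\,Z$. ∎

### C. Catalogs

A *plan* is a feasible template, possibly together with a *pool* specified by integers $(\Lambda,Z,\beta)$. An *assignment* under a plan promises a period to each of at most $n$ tasks, in one of two ways.

- A task may take its own seat in a bundle. It is promised that bundle's period.
- A task may join the pool, at cost $\lceil Z/k\rceil$, with any promised integer period $k\in(\Lambda,Z]$. The total cost must be at most $\beta$.

An assignment *retains* a task of period $k_j$ if it promises that task a period of at most $k_j$. Its *usage vector* lists the number of occupied seats in each bundle and the total pool cost. Removing tasks from an assignment leaves an assignment.

A *catalog* is a set of plans. It has *complexity* at most $\Xi$ if:

- it can be listed in time $\Xi$;
- every plan has at most $\Xi$ usage vectors and promises no period above $\Xi$;
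- every assignment can be turned, in time $\Xi$, into an explicit cyclic schedule that keeps its promises.

**Theorem 2.** *In both parts, $\boldsymbol k$ ranges over the schedulable vectors with at most $n$ tasks, and the $p_j$ are arbitrary positive weights with sum $P$.*

*(a) For integers $L\ge2$ and $A\ge\log n$, there is a catalog $\mathcal A(L,A)$ of complexity $L^{O(A^2)}n^{O(1)}$. Whenever all periods of $\boldsymbol k$ are at most $L$, some assignment from this catalog retains all tasks except a set of weight at most*

$$\frac4A\sum_jp_j\log\frac P{p_j}. \tag{3}$$

*(b) For each power of two $s\ge16$, there is a catalog $\mathcal B(s)$ of complexity $2^{2^{2^{O(s)}}}n^{O(1)}$. For every $\boldsymbol k$, some assignment from this catalog retains all tasks except a set of weight at most $5P/s$.*

*Proof of (a).* Let $\mathcal A(L,A)$ consist of all feasible templates with periods at most $L$ and order at most $\omega=10A^2$, with no pool. Each bundle has at most $L$ seats, so a plan has at most $(L+1)^\omega$ usage vectors. The rotations of Lemma 3(i) lengthen the cycle of Lemma 4 by a factor of at most $L^\omega$. Together with the count of templates, this proves the complexity bound.

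Apply Lemma 5 with $s_0=1$ and $s_1=2$. For $z\ge2$, let $s_z$ be the least power of two that is at least $A/(z-1)$. Since $z\le\log n\le A$, we have $s_z<2A/(z-1)$. The order is at most

$$3+4A^2\sum_{z\ge2}(z-1)^{-2}\le10A^2 .$$

Classes 0 and 1 do not appear in (2). A task $j$ of class $z-1$ has $\log j\ge z-1$, so the unseated weight is at most

$$\frac4A\sum_{z\ge2}(z-1)P_{z-1}\le\frac4A\sum_jp_j\log j.$$

The weights are sorted, so $jp_j\le P$. This gives (3). ∎

*Proof of (b).* Define

$$L_0=2,\qquad\omega_i=s^2(1+\log L_i),\qquad L_{i+1}=s^3L_i^{2\omega_i}.$$

For each $0\le i<s$, the catalog $\mathcal B(s)$ contains every feasible template $B$ with periods at most $L_i$ and order at most $\omega_i$. It is paired with the pool

$$\Lambda=L_{i+1},\qquad Z=n\Lambda,\qquad\beta=\lfloor(1-2/s)\,h(B)Z\rfloor .$$

The cycle of Lemma 4 has length $Q\le\Lambda/s^3$. The pooled tasks of any assignment have density at most $\beta/Z\le(1-2/s)h(B)$, and there are none if $h(B)=0$. Lemmas 3 and 6 therefore turn every assignment into a schedule.

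We have $L_i^{\omega_i}\le L_s$ and $(2s)!\le L_1$, so the complexity is $(nL_s)^{O(1)}$. The numbers $\ell_i=\log L_i$ satisfy

$$\ell_{i+1}=3\log s+2s^2\ell_i(1+\ell_i)\le5s^2\ell_i^2.$$

By induction $5s^2\ell_i\le(5s^2)^{2^i}$, which gives the stated complexity.

Now fix a cyclic schedule for $\boldsymbol k$. For some $0\le i<s$, the tasks with periods in $(L_i,L_{i+1}]$ weigh at most $P/s$. Drop them. Call a remaining task *short* if its period is at most $L_i$, and *long* otherwise.

There are at most $L_i$ short tasks, since the density is at most one. Apply Lemma 5 to them with every $s_z=s$. We obtain a feasible template $B$ of order at most $\omega_i$, which is empty if there are no short tasks. It seats all but a $4/s$ fraction of the short weight. If there are no long tasks, we are done.

Otherwise let $\rho>0$ be the density of the long tasks, and put $h=h(B)$. Their slots are not used to serve $B$, so $h\ge\rho$. In particular $h$ is positive, and so $h\ge1/Q\ge s^3/\Lambda$.

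We reduce the long density to at most $(1-3/s)h$. If it is not already this small, then $\rho>h/2$, and each long task has density below $1/\Lambda\le\rho/s$. Drop long tasks in increasing order of $p_jk_j$ until the dropped density reaches $3\rho/s$. The dropped density is then at most $4\rho/s$.

The quantity $p_jk_j$ is weight per unit of density, so at most a $4/s$ fraction of the long weight has been dropped. The remaining density is at most $(1-3/s)\rho\le(1-3/s)h$.

Put each remaining long task in the pool with period $\min(k_j,Z)$. Since $hZ/s\ge n$, the total cost is

$$\sum_j\lceil Z/k_j\rceil\le(1-3/s)hZ+n\le(1-2/s)hZ.$$

The cost is an integer, so it is at most $\beta$. The total weight dropped is at most $P/s+4P/s$. ∎

## V. General Utility Maximization

Call a feasible solution of (P) a *catalog solution* if, at every internal node, the periods of the used child links are the promises of an assignment from the catalog. We first show how to find a best catalog solution, and then compare it with $\mathrm{OPT}$.

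We round utilities as in the knapsack problem [18]. Reject every flow that is infeasible on its own with all periods equal to one. Such a flow belongs to no feasible solution. If no flow remains, then $\mathrm{OPT}=0$. Otherwise let $r^*\le\mathrm{OPT}$ be the largest remaining utility.

For a parameter $\gamma\in(0,1)$, put $\hat r_i=\lfloor nr_i/(\gamma r^*)\rfloor$, and also reject the flows with $\hat r_i=0$. The rounded utilities sum to at most $n^2/\gamma$. In the original units, rounding lowers the utility of any set by at most $\gamma r^*$. Hence an $\alpha$-approximation for the rounded instance is a $(1-\gamma)\alpha$-approximation for (P).

### A. Bundled Utility Search

As in DSUM, a subtree interacts with the links above it only through the sum of their periods and through the load it sends them. Suppose the periods between $v$ and the root sum to $t$. Let $Y_v(t,x)$ be the least total admitted rate of a catalog solution on the subtree of $v$, with rounded utility exactly $x$ and deadlines $\tau_i-t$. It is infinite if no such solution exists, and $Y_v(t,0)=0$.

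For a flow $i$ that has not been rejected, $Y_i(t,\hat r_i)=\lambda_i$ when $t\le\tau_i$. All other leaf entries with $x>0$ are infinite. At an internal node,

$$Y_v(t,x)=\min\sum_{u\in U}Y_u(t+k_u,x_u). \tag{4}$$

The minimum is over subsets $U\subseteq\mathcal C_v$, catalog assignments of $U$ with promises $k_u$, and integers $x_u\ge1$ satisfying

$$\sum_{u\in U}x_u=x,\qquad k_u\,Y_u(t+k_u,x_u)\le c_{e(u)}\quad\text{for all }u\in U. \tag{5}$$

> **Algorithm 1: Bundled Utility Search (BUS)**
>
> *Input:* an instance of (P), a catalog of complexity at most $\Xi$, and $\gamma$.
>
> 1. Round the utilities and list the catalog.
> 2. Working up from the leaves, compute $Y_v(t,x)$ for all integers $0\le t\le d(v)\Xi$ and $0\le x\le n^2/\gamma$, where $d(v)$ is the level of $v$.
> 3. Select the largest $x$ with $Y_{\rm root}(0,x)<\infty$.
> 4. Working down from the root, recover the minimizing assignments. Output their cyclic schedules and the admitted flows.

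Nodes on the same level can work in parallel in steps 2 and 4.

**Lemma 7.** *BUS finds a catalog solution of maximum rounded utility in time polynomial in $\Xi$, $1/\gamma$ and $|I|$.*

*Proof.* Any choice satisfying (5) combines solutions for the children into a catalog solution at $v$. Conversely, take a catalog solution at $v$. Replace the part below each used child $u$ by a solution of least rate with the same utility and the same value $t+k_u$. The load on $e(u)$ does not increase, so (5) holds. This proves (4) by induction.

To evaluate (4), fix $t$ and a plan, and scan the children in turn. For each usage vector and each accumulated utility, store the least accumulated rate. A child is either skipped, or given a seat or a pool period together with a value $x_u$ that passes its capacity test in (5).

The numbers of plans, table entries and choices per entry are polynomial in the stated parameters. Every finite stored value is a sum of input rates, so it has polynomial bit length. ∎

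We can now prove the main result.

**Theorem 3.** *For every instance of (P), BUS deterministically returns a feasible solution with an explicit cyclic schedule at each node. Its parameters can be chosen to give either of the following guarantees.*

*(a) For any $\varepsilon\in(0,1)$, the utility is at least $(1-\varepsilon)\,\mathrm{OPT}$ and the time is*

$$(\tau+1)^{O(\varepsilon^{-2}\log^2n)}\,|I|^{O(1)}.$$

*(b) For any $\delta\in(0,1)$, the utility is at least $(1-\delta)^{1+\min(D,\log n)}\,\mathrm{OPT}$ and the time is*

$$2^{2^{2^{O(1/\delta)}}}\,|I|^{O(1)}.$$

*All implied constants are absolute.*

*Proof.* Fix an optimal solution of the rounded instance, with admitted set $S$ and rounded utility $R$. Let $p_v$ be the rounded utility it admits in the subtree of $v$.

We will turn it into a catalog solution by deleting flows and lowering periods to promised values. Both operations preserve the deadline and capacity constraints, and the promised periods are schedulable. By Lemma 7, BUS does at least as well as the resulting solution.

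(a) Put $A=\lceil8\varepsilon^{-1}\log n\rceil$ and $\gamma=1/A$, and use the catalog $\mathcal A(\tau+1,A)$. Theorem 2 and Lemma 7 give the running time.

Every used link has period at most $\tau$. At each internal node $v$ with $p_v>0$, apply Theorem 2(a) to the used children, with the original weights $p_u$. Delete every flow whose route contains a link that is not retained. The deleted utility is at most

$$\frac4A\sum_v\ \sum_{u\in\mathcal C_v:\,p_u>0}p_u\log\frac{p_v}{p_u}=\frac4A\sum_{i\in S}\hat r_i\log\frac R{\hat r_i}\le\frac{4R\log n}A\le\frac{\varepsilon R}2.$$

For the equality, expand the factor $p_u$ as a sum over the flows below $u$. The logarithms then telescope along each route. The first inequality holds because a distribution on at most $n$ points has entropy at most $\log n$. After accounting for rounding, the ratio is at least $(1-\gamma)(1-\varepsilon/2)\ge1-\varepsilon$.

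(b) Let $s$ be the least power of two with $s\ge10/\delta$, so that $s\ge16$. Put $\gamma=1/s$ and use $\mathcal B(s)$. The running time again follows from Theorem 2 and Lemma 7.

We use the heavy-light decomposition [19]. At each internal node, designate as *heavy* one child whose subtree has the most nodes, and call the other children *light*. Let $\Delta_v$ be the largest number of light children entered on a downward path from $v$. Entering a light child at least halves the size of the subtree, so $\Delta_{\rm root}\le\min(D,\log n)$.

Process the nodes from the leaves upward. Let $p'_v$ be the utility remaining below $v$ just after $v$ is processed, with $p'_v=p_v$ at a leaf. Consider an internal node $v$ with heavy child $u^*$, and put $W=\sum_{u\in\mathcal C_v\setminus\{u^*\}}p'_u$.

If $W=0$, at most one child is still used, and the bundle $(1,1,1)$ retains it. If $W>0$, apply Theorem 2(b) to the children still used. Give each light child the weight $p'_u$, and give $u^*$, if it is used, the weight $W$.

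The dropped weight is at most $10W/s\le\delta W<W$, so $u^*$ is not dropped. Delete the flows below the dropped children. In both cases,

$$p'_v\ge p'_{u^*}+(1-\delta)\sum_{u\in\mathcal C_v\setminus\{u^*\}}p'_u.$$

Induction gives $p'_v\ge(1-\delta)^{\Delta_v}p_v$. Rounding costs one more factor of $1-\gamma\ge1-\delta$. ∎

Taking $\delta=\varepsilon/(D+1)$ in part (b) gives the ratio $1-\varepsilon$. For fixed $D$ and $\varepsilon$ the time is polynomial, with a degree that depends on neither.

Taking $\delta=\eta/4$ with $0<\eta\le1$ gives the ratio $n^{-\eta}$ at every depth, because $1-\delta\ge2^{-2\delta}$ and $1+\log n\le2\log n$. For fixed $\eta<c$, this polynomial-time algorithm obtains at least $n^{c-\eta}$ times the utility of DSUM on the instances of Theorem 1.

### B. Dependence on the Accuracy

Neither running time is polynomial in the reciprocal of the accuracy. This cannot be avoided unless $\mathrm P=\mathrm{NP}$, as a direct consequence of the theorem of Kobayashi, Lin and Swernofsky [12]. They show that deciding schedulability is NP-complete for explicitly listed vectors of density one with periods in unary.

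**Lemma 8.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves the ratio $1-\varepsilon$ in time polynomial in $|I|$, $\tau$ and $1/\varepsilon$, even for (P1) with $D=2$.*

*Proof.* Given $(a_1,\dots,a_M)$, attach $M$ APs to the root. Give each AP one flow, of unit rate, on an access link of unit capacity. Let the uplink of AP $j$ have capacity $a_j$, and set $\tau=1+\max_ja_j$.

Admitting flow $j$ forces period one on its access link and period at most $a_j$ on its uplink. Its deadline is then met. Thus $\mathrm{OPT}=M$ exactly when the vector is schedulable. An approximation with $\varepsilon=1/(M+1)$ would decide this. ∎

## VI. Conclusion

We showed that restricting the backhaul program of [5] to IS schedules can lose a polynomial factor in utility. We also showed that its optimum over all pinwheel schedules can be approximated arbitrarily well, with flow-specific SLAs and no violated constraint. For fixed accuracy, the time is polynomial at fixed depth, and quasi-polynomial at any depth when deadlines are polynomially bounded.

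These are worst-case results with large constants, and we have not evaluated them numerically. It remains open whether the ratio $1-\varepsilon$ is attainable in polynomial time at unbounded depth. Another open question is whether comparable guarantees hold against policies that go beyond the sufficient conditions of Lemma 1.
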